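\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ka}{\mathcal{K}_\alpha}
\newcommand{\IT}{\mathcal{I}_{T^-}^{1-\alpha}}
\newcommand{\Obs}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Regional Gradient Reconstruction for Caputo Diffusion Systems:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zguaid, El Alaoui and Torres state that, for a Caputo diffusion system that is
approximately gradient observable in a subregion, the equation of the Hilbert
Uniqueness Method has a unique solution, and that this solution corresponds to
the initial gradient. We prove existence and uniqueness, in the space completed
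for the output norm, from one scalar identity and an orthogonal projection. The
proof covers all orders $0<\alpha\le1$ and all admissible observation operators,
and needs less than the original hypothesis. The correspondence is false if it
is read as an equality, as we show by counterexample. When the initial state is
minus the divergence of a trial field, the solution is that field. We give a
modified equation whose solution is the initial gradient itself, provided that
this gradient vanishes outside the subregion; the proviso cannot simply be
dropped. The same scalar identity leads to a corrected characterization of
gradient strategic sensors.
\end{abstract}

% -----------------------------------------

\section{Introduction}

Observability asks whether the initial state of a system can be recovered from
measurements. For a distributed system one often needs the state only in a part
$\omega$ of the spatial domain, which leads to regional observability
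\cite{AEZ}. When the quantity of interest is a flux, one looks for the initial
gradient in $\omega$. Zerrik and Bourray \cite{ZB} studied this question for
classical diffusion. Ge, Chen and Kou \cite{GCK} treated Riemann--Liouville time
derivatives, and Zguaid, El Alaoui and Torres \cite{ZET} treated Caputo
derivatives. The reconstruction in these works follows the Hilbert Uniqueness
Method (HUM) of Lions \cite{Lions}.

The main theorem of \cite{ZET} is its Theorem~22. For a system that is
approximately gradient observable in $\omega$, it makes two assertions:
\begin{enumerate}
\item[(a)] the HUM equation, which is \eqref{hum} below, has exactly one solution;
\item[(b)] this solution ``corresponds to'' the initial gradient $\nabla u_0$ in $\omega$.
\end{enumerate}
The proof given there addresses (a). It imports a formula for a backward
Riemann--Liouville system from \cite{ZEB}, where solutions are represented
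through a probability density, and then checks coercivity. The closest earlier
proofs, \cite[Theorem~10]{GCK} and \cite[Theorem~4.2]{ZBT}, follow the same plan.

Here we derive the backward formula in one line from the integral equation
\eqref{key} of the Mittag--Leffler function, without computing the backward
solution. The HUM equation then says that the trial output is the orthogonal
projection of the measured one, which proves (a) in full
(Theorem~\ref{th:main}). This least-squares view of HUM is classical. What we
gain is a complete proof that uses no probability density, no representation
formula and no lemma from the papers above.

We do not prove (b) as an equality, because it is false. The solution can differ
from $\nabla u_0$ even when $u_0\in C_c^\infty(\omega)$. Moreover, under the
hypothesis of the theorem, two initial states can have the same output and
different gradients in $\omega$ (Proposition~\ref{prp:counter}). We prove two
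statements in place of (b). If $u_0$ is the initial state of one of the trial
systems of \cite{ZET}, then the solution $g$ gives the gradient through
$\nabla u_0=-\nabla\operatorname{div}g$ (Theorem~\ref{th:main}). If the trial
systems are started from the potential of the trial field, then the solution is
$\nabla u_0$ itself whenever $\nabla u_0$ vanishes outside $\omega$
(Theorem~\ref{th:grad}). The second statement needs one more lemma. That lemma
also corrects the other theorem of \cite{ZET}, on strategic sensors.

Section~\ref{sec:2} fixes the setting and Section~\ref{sec:3} deals with
sensors. Section~\ref{sec:4} contains the reconstruction theorems. The proof of
the main one, in Section~\ref{sec:41}, can be read directly after
Section~\ref{sec:2}. Counterexamples are given in Section~\ref{sec:5} and
conclusions in Section~\ref{sec:6}.

% -----------------------------------------

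\section{Problem Statement and Preliminaries}
\label{sec:2}

Let $\Omega\subset\mathbb{R}^n$ be a bounded Lipschitz domain, let
$\omega\subset\Omega$ have positive measure, and fix $T>0$ and $0<\alpha\le1$.
All spaces are real. Put $E=L^2(\Omega)$ and $V=H_0^1(\Omega)$. We write
$\chi_\omega$ for the restriction of vector fields to $\omega$, and
$\langle\cdot,\cdot\rangle_\omega$ for their $L^2$ product over $\omega$. The
adjoint of $\nabla:V\subset E\to E^n$ is $\nabla^*=-\operatorname{div}$, defined
on the fields whose divergence lies in $E$.

Let $a(x)$ be a symmetric, uniformly positive definite matrix with entries in
$C^1(\overline\Omega)$, and let $A=\operatorname{div}(a\nabla\,\cdot)$ be the
associated self-adjoint Dirichlet operator. Denote by
$0<\lambda_1<\lambda_2<\cdots$ the distinct eigenvalues of $-A$, by
$(\varphi_{j,k})_{1\le k\le r_j}$ an orthonormal basis of the $j$th eigenspace,
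and by $P_j$ the orthogonal projection onto it. We equip $V$ with the scalar product
\begin{equation}
\label{energy}
[h,\psi]=\int_\Omega a\nabla h\cdot\nabla\psi\,dx
=\sum_{j\ge1}\lambda_j\langle P_jh,\psi\rangle_E .
\end{equation}

The observed system is
\begin{equation}
\label{sys}
{}^C\mathcal{D}_{0^+}^\alpha u=Au,\qquad u(0)=u_0\in V,\qquad z(t)=Cu(t),
\qquad 0<t<T.
\end{equation}
Its mild solution is
\[
u(t)=\mathcal{S}_\alpha(t)u_0=\sum_{j\ge1}e_j(t)P_ju_0,\qquad
e_j(t)=E_\alpha(-\lambda_jt^\alpha)
=\sum_{m\ge0}\frac{(-\lambda_jt^\alpha)^m}{\Gamma(\alpha m+1)}.
\]
The operator $C\in\mathcal{L}(\mathcal{D}(A),\Obs)$ takes values in a Hilbert
space $\Obs$. As in \cite{ZET}, it is assumed throughout to be \emph{admissible}:
the map $v\mapsto C\mathcal{S}_\alpha(\cdot)v$ extends to a bounded operator
$\Ka$ from $E$ to $Y=L^2(0,T;\Obs)$. Thus $z=\Ka u_0$, and
\begin{equation}
\label{modes}
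\Ka P_jv=e_j\,CP_jv\qquad(v\in E).
\end{equation}
Let $H_\alpha=\chi_\omega\nabla\Ka^*$, with domain $\{w\in Y:\Ka^*w\in V\}$.

\begin{definition}[See \cite{ZET}]
\label{def}
System \eqref{sys} is approximately $G$-observable in $\omega$ if
$\im H_\alpha$ is dense in $L^2(\omega)^n$.
\end{definition}

The trial fields of the method are taken from
\[
K=\{\nabla h:\ h\in V,\ \nabla h=0\text{ a.e.\ in }\Omega\setminus\omega\}.
\]
Our reconstruction theorems use only the following consequence of approximate
$G$-observability:
\begin{equation}
\label{G}
\chi_\omega K\subset\overline{\im H_\alpha}.
\tag{G}
\end{equation}

Finally, let $Jf(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}f(s)\,ds$. This
operator is bounded on $L^2(0,T)$ and on $Y$. By Fubini's theorem its adjoint is
$J^*=\mathcal{I}_{T^-}^\alpha$, where
$\mathcal{I}_{T^-}^\beta f(t)=\Gamma(\beta)^{-1}\int_t^T(s-t)^{\beta-1}f(s)\,ds$
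and $\mathcal{I}_{T^-}^0$ is the identity. The beta integral gives
$\IT J^*f(t)=\int_t^Tf(s)\,ds$. It also shows that $J$ sends
$t^{\alpha m}/\Gamma(\alpha m+1)$ to the same expression with $m+1$ in place of
$m$. Applied to the series for $e_j$, this yields the familiar identity
\begin{equation}
\label{key}
(1+\lambda_jJ)\,e_j=1\qquad(t\ge0).
\end{equation}

% -----------------------------------------

\section{Gradient Strategic Sensors}
\label{sec:3}

This section is not needed for Theorem~\ref{th:main}. We use one standard
estimate \cite[Theorem~1.6]{Pod}: for each $0<\alpha\le1$ there is a constant
$M$ such that
\begin{equation}
\label{bound}
|E_\alpha(-s)|\le\frac{M}{1+|s|}\qquad(s\in\mathbb{C},\ |\arg s|\le\pi/4).
\end{equation}
The next lemma is a modal test of the kind introduced by Fattorini \cite{Fat}.
Its middle step is the analyticity and Laplace transform argument of Sakamoto
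and Yamamoto \cite{SY}.

\begin{lemma}
\label{lem:modal}
For $h\in V$, the following are equivalent:
\begin{enumerate}
\item[1)] $[h,\psi]=0$ for every $\psi\in V\cap\im\Ka^*$;
\item[2)] $\Ka h$ is constant in time;
\item[3)] $CP_jh=0$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
$1)\Rightarrow2)$. Let $w\in Y$ have mean zero, and put $\psi=\Ka^*J^*w$. By
\eqref{modes} and \eqref{key},
\[
\langle\Ka^*w,\varphi_{j,k}\rangle_E+\lambda_j\langle\psi,\varphi_{j,k}\rangle_E
=\int_0^T\langle w(t),C\varphi_{j,k}\rangle_\Obs\,dt=0 .
\]
Hence $\psi=A^{-1}\Ka^*w\in V$, and $0=[h,\psi]=-\langle\Ka h,w\rangle_Y$. Being
orthogonal to all functions of mean zero, $\Ka h$ is constant.

$2)\Rightarrow3)$. Fix $\xi\in\Obs$. Let $c$ be the constant value of
$\langle\Ka h,\xi\rangle_\Obs$, and let $c_j=\langle CP_jh,\xi\rangle_\Obs$.
With $f=(CA^{-1})^*\xi\in E$ we have $c_j=-\lambda_j\langle P_jh,P_jf\rangle_E$,
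so $\sum_j|c_j|/\lambda_j<\infty$. By \eqref{bound}, the series
$\sum_jc_jE_\alpha(-\lambda_js)$ converges locally uniformly in the open sector
$|\arg s|<\pi/4$, and is holomorphic there. By \eqref{modes} it equals $c$ on
$(0,T^\alpha)$. Therefore $\sum_jc_je_j(t)=c$ for all $t>0$.

By \eqref{key}, the Laplace transform of $e_j$ at $\sigma>0$ is
$\sigma^{\alpha-1}/(\sigma^\alpha+\lambda_j)$. We may transform the series term
by term, since $\int_0^\infty e^{-\sigma t}|e_j(t)|\,dt=O(1/\lambda_j)$ for fixed
$\sigma$; this follows from \eqref{bound} if $\alpha<1$ and is immediate if
$\alpha=1$. With $\zeta=\sigma^\alpha$ we obtain
\[
\sum_{j\ge1}\frac{c_j}{\zeta+\lambda_j}=\frac{c}{\zeta}\qquad(\zeta>0).
\]
Both sides are meromorphic on $\mathbb{C}$. Comparing residues at $-\lambda_j$
gives $c_j=0$, and $\xi$ was arbitrary.

$3)\Rightarrow1)$. If $\psi=\Ka^*w\in V$, then \eqref{energy} and \eqref{modes}
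give $[h,\psi]=\sum_j\lambda_j\langle\Ka P_jh,w\rangle_Y=0$.
\end{proof}

\begin{theorem}
\label{th:sensors}
System \eqref{sys} is approximately $G$-observable in $\omega$ if and only if
$y=0$ is the only field in $L^2(\omega)^n$ that satisfies
\begin{equation}
\label{test}
\sum_{k=1}^{r_j}\langle y,\nabla\varphi_{j,k}\rangle_\omega\,C\varphi_{j,k}=0
\qquad\text{for every }j\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Given $y$, the Riesz theorem provides $h\in V$ with
$[h,\psi]=\langle y,\nabla\psi\rangle_\omega$ for all $\psi\in V$. Then
$y\perp\im H_\alpha$ is condition 1) of Lemma~\ref{lem:modal}. The sum in
\eqref{test} equals $\lambda_jCP_jh$, so \eqref{test} is condition 3).
\end{proof}

\begin{remark}
A family of $p$ sensors is called gradient $\omega$-strategic if it makes the
system approximately $G$-observable in $\omega$. Theorem~\ref{th:sensors}
characterizes these families: the $i$th entry of
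$C\varphi_{j,k}\in\mathbb{R}^p$ is $\int_{D_i}f_i\varphi_{j,k}\,dx$ for a zonal
sensor $(D_i,f_i)$, and $\varphi_{j,k}(b_i)$ for an admissible pointwise sensor
at $b_i$. In place of \eqref{test}, Theorem~16 of \cite{ZET} has
\begin{equation}
\label{oldtest}
\sum_{s=1}^n\sum_{k=1}^{r_j}\langle y_s,\varphi_{j,k}\rangle_{L^2(\omega)}\,
C\partial_{x_s}\varphi_{j,k}=0\qquad\text{for every }j\ge1.
\end{equation}
The derivative sits on the other factor. The resulting test is neither necessary
nor sufficient (Proposition~\ref{prp:test}).
\end{remark}

% -----------------------------------------

\section{The Reconstruction Method}
\label{sec:4}

\subsection{The HUM Equation}
\label{sec:41}

We first recall the equation of \cite{ZET} and make its domains explicit. For a
trial field $g\in K$, one runs \eqref{sys} from the initial state $\nabla^*g$.
This state lies in $E$ when $g\in K_0=K\cap\mathcal{D}(\nabla^*)$, and the trial
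output is
\[
Bg=\Ka\nabla^*g .
\]
If $B$ is injective, $\widehat K$ denotes the completion of $K_0$ for the norm
$\|Bg\|_Y$, and $B$ is extended to it by continuity. The solution is sought in
this completion, which \cite{ZET} again calls $K$.

For $w\in Y$, let $\Theta_w$ be the mild solution of the backward Dirichlet problem
\begin{equation}
\label{back}
{}^{RL}\mathcal{D}_{T^-}^\alpha\Theta=A\Theta+C^*w,\qquad\IT\Theta(T)=0,
\end{equation}
where ${}^{RL}\mathcal{D}_{T^-}^\alpha=-\partial_t\IT$. As for \eqref{sys}, this
is understood mode by mode: the coefficient $\theta$ of $\Theta_w$ along
$\varphi_{j,k}$ solves the integrated equation
\begin{equation}
\label{volterra}
\theta=J^*(q-\lambda_j\theta),\qquad q(t)=\langle w(t),C\varphi_{j,k}\rangle_\Obs .
\end{equation}
This Volterra equation has exactly one solution in $L^2(0,T)$, by the Neumann
series, since $\|J^m\|\le T^{\alpha m}/\Gamma(\alpha m+1)$.

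The field $F(w)=\chi_\omega^*\chi_\omega\nabla\IT\Theta_w(0)$ is regarded as a
functional on trial fields, through the pairing used in \cite{ZET}:
\[
\langle F(w),v\rangle=\langle\IT\Theta_w(0),\nabla^*v\rangle_E\qquad(v\in K_0).
\]
The HUM operator is $\Lambda g=F(Bg)$. Equation (30) of \cite{ZET}, with its
right-hand side driven by the measurements as in Remark~21 there, is
\begin{equation}
\label{hum}
\Lambda g=F(z),\qquad g\in\widehat K.
\end{equation}
The sign chosen for the source in \eqref{back} is immaterial, since it affects
both sides.

The formula in the next lemma is known \cite[Proposition~3.3]{ZEB},
\cite[Lemma~13]{ZET}. We obtain it directly by transposing \eqref{key}.

\begin{lemma}
\label{lem:dual}
For every $w\in Y$, one has $\IT\Theta_w(0)=\Ka^*w$.
\end{lemma}

\begin{proof}
In \eqref{volterra} put $\rho=q-\lambda_j\theta$, so that $\theta=J^*\rho$ and
$q=(1+\lambda_jJ^*)\rho$. With unmarked scalar products taken in $L^2(0,T)$,
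\[
\IT\theta(0)=\langle\rho,1\rangle=\langle\rho,(1+\lambda_jJ)e_j\rangle
=\langle q,e_j\rangle=\langle w,\Ka\varphi_{j,k}\rangle_Y .
\]
The last term is the coefficient of $\Ka^*w$ along $\varphi_{j,k}$.
\end{proof}

\begin{theorem}
\label{th:main}
Suppose that \eqref{sys} is approximately $G$-observable in $\omega$, or only
that \eqref{G} holds. Then $B$ is injective and, for every $z\in Y$, equation
\eqref{hum} has exactly one solution $g\in\widehat K$. It is the element whose
output $Bg$ is closest to $z$. If $z$ is the output of a trial field $g_0$, then
$g=g_0$. In particular, if $z=\Ka u_0$ with $u_0\in V\cap\nabla^*K_0$, then
\[
g\in K_0,\qquad u_0=\nabla^*g,\qquad\nabla u_0=\nabla\nabla^*g .
\]
\end{theorem}

\begin{proof}
Let $v\in K_0$ satisfy $Bv=0$. Since $v$ vanishes outside $\omega$,
\[
\langle v,H_\alpha w\rangle_\omega=\langle\nabla^*v,\Ka^*w\rangle_E
=\langle Bv,w\rangle_Y=0\qquad(w\in\mathcal{D}(H_\alpha)).
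\]
By \eqref{G}, $\langle v,v\rangle_\omega=0$, so $v=0$. Thus $B$ is injective,
and it maps $\widehat K$ isometrically onto the closed subspace
$R=\overline{BK_0}$ of $Y$.

By Lemma~\ref{lem:dual}, $\langle F(w),v\rangle=\langle w,Bv\rangle_Y$. Equation
\eqref{hum} therefore says that $Bg-z\perp R$, that is, that $Bg$ is the
orthogonal projection of $z$ onto $R$. Exactly one $g\in\widehat K$ has this
property, and it is $g_0$ if $z=Bg_0$. The last assertion is the case
$u_0=\nabla^*g_0$.
\end{proof}

\begin{remark}
In \cite{ZET}, $H_\alpha$ is handled as a bounded operator on all of $Y$. When it
is one, $B=H_\alpha^*\chi_\omega$ makes sense on the whole of $K$, and
$F(w)=\chi_\omega^*H_\alpha w$ lies in $E^n$. The same proof then gives a unique
solution in the completion of $K$, equal to $g_0$ if $z=Bg_0$. So nothing
depends on the choice of $K_0$ as the initial domain.
\end{remark}

\subsection{Recovery of the Gradient Itself}
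\label{sec:42}

Equation \eqref{hum} does not return $\nabla u_0$ in general because the trial
state $\nabla^*g$ does not have gradient $g$. By Poincar\'e's inequality, each
$g\in K$ is the gradient of exactly one function in $V$, which we denote by
$\nabla^{-1}g$. We use this function as the trial state. Put
$B_1=\Ka\nabla^{-1}$, let $\widehat K_1$ be the completion of $K$ for
$\|B_1g\|_Y$, and replace \eqref{hum} by
\begin{equation}
\label{hum1}
\langle\IT\Theta_{B_1g}(0),\nabla^{-1}v\rangle_E
=\langle\IT\Theta_z(0),\nabla^{-1}v\rangle_E\qquad\text{for all }v\in K.
\end{equation}
No further observability assumption is needed.

\begin{theorem}
\label{th:grad}
Suppose that \eqref{sys} is approximately $G$-observable in $\omega$, or only
that \eqref{G} holds. Then $B_1$ is injective and, for every $z\in Y$, equation
\eqref{hum1} has exactly one solution $g\in\widehat K_1$. If $z=\Ka u_0$, where
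$u_0\in V$ and $\nabla u_0=0$ a.e.\ outside $\omega$, then $g=\nabla u_0$.
\end{theorem}

\begin{proof}
Let $h\in V$ satisfy $\nabla h\in K$ and $\Ka h=0$. By the implication
$2)\Rightarrow1)$ of Lemma~\ref{lem:modal},
\[
\langle a\nabla h,H_\alpha w\rangle_\omega=[h,\Ka^*w]=0
\qquad(w\in\mathcal{D}(H_\alpha)).
\]
By \eqref{G}, $[h,h]=\langle a\nabla h,\nabla h\rangle_\omega=0$. Hence $B_1$ is
injective, and it maps $\widehat K_1$ isometrically onto $\overline{B_1K}$. By
Lemma~\ref{lem:dual}, equation \eqref{hum1} says that $B_1g$ is the orthogonal
projection of $z$ onto this subspace, so it has exactly one solution. Under the
last hypothesis, $\nabla u_0\in K$ and $z=B_1\nabla u_0$, so $g=\nabla u_0$.
\end{proof}

The assumption that the gradient vanishes outside $\omega$ already appears in
\cite{GCK}, as that of a zero residual gradient.

% -----------------------------------------

\section{Counterexamples}
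\label{sec:5}

Take $\Omega=(0,1)$, $\omega=(0,\frac12)$, $A=\partial_x^2$, and any $\alpha$ and
$T$. The eigenvalues are simple, with eigenfunctions
$\varphi_j(x)=\sqrt2\sin(j\pi x)$. Recall that
$\{\cos(j\pi x):j\text{ odd}\}$ and $\{\sin(j\pi x):j\text{ even}\}$, with
$j\ge1$, are both orthogonal bases of $L^2(\omega)$.

\begin{proposition}
\label{prp:counter}
With the zonal sensor $Cu=\int_0^1u\,dx$, the system is approximately
$G$-observable in $\omega$. Nevertheless:
\begin{enumerate}
\item[1)] the output does not determine $\nabla u_0$ in $\omega$ among all $u_0\in V$;
\item[2)] there is $u_0\in C_c^\infty(\omega)$ for which the solution of
\eqref{hum} is not $\nabla u_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $C\varphi_j\neq0$ exactly when $j$ is odd. Condition \eqref{test} thus
says that $y\perp\cos(j\pi x)$ in $L^2(\omega)$ for all odd $j$, which forces
$y=0$. Observability follows from Theorem~\ref{th:sensors}.

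1) The states $\varphi_2$ and $0$ both have output zero, and their derivatives
differ in $\omega$.

2) Take $0\ne h\in C_c^\infty(\omega)$ and $u_0=-h''=\nabla^*h'$. By
Theorem~\ref{th:main} the solution is $g=h'\neq0$, whereas $\nabla u_0=-g''$.
These two elements of $K_0$ are not even proportional, since an equation $g''=cg$
has no nonzero solution with compact support.
\end{proof}

Part 1) shows that no method can recover the regional gradient under this
hypothesis without some restriction on $u_0$. Part 2) shows that restricting the
support is not enough for \eqref{hum}.

\begin{proposition}
\label{prp:test}
The property that \eqref{oldtest} forces $y=0$ is neither necessary nor
sufficient for a zonal sensor to be gradient $\omega$-strategic.
\end{proposition}

\begin{proof}
The sensor of Proposition~\ref{prp:counter} is strategic. Yet
$C\varphi_j'=\int_0^1\varphi_j'\,dx=0$ for all $j$, so every $y$ satisfies
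\eqref{oldtest}.

Now let $Cu=\int_0^1u(x)\sin(\pi x)\,dx$. For even $j$ we have
$C\varphi_j'=2\sqrt2\,j/(1-j^2)\ne0$, so \eqref{oldtest} forces $y=0$. But
$C\varphi_j=0$ for $j\ge2$, so $y=\cos(3\pi x)$ satisfies \eqref{test}, and the
sensor is not strategic.
\end{proof}

We return to a general domain to compare the two observability hypotheses.

\begin{proposition}
\label{prp:dim}
If $n\ge2$ and $\omega$ has an interior point, then \eqref{sys} is never
approximately $G$-observable in $\omega$. Condition \eqref{G} holds in every
dimension when $\Obs=E$ and $C$ is the identity.
\end{proposition}

\begin{proof}
Let $\eta\neq0$ be smooth, with compact support in the interior of $\omega$. The
field $(\partial_{x_2}\eta,-\partial_{x_1}\eta,0,\dots,0)$ is nonzero and
orthogonal to every gradient, hence to $\im H_\alpha$. If $C$ is the identity,
then $\Ka^*(e_j\varphi_{j,k})=\|e_j\|_{L^2(0,T)}^2\varphi_{j,k}$. Since the
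eigenfunctions span a dense subspace of $V$, \eqref{G} follows.
\end{proof}

% -----------------------------------------

\section{Conclusion}
\label{sec:6}

Under \eqref{G}, the unique solvability of the HUM equation of \cite{ZET} follows
from the identity $(1+\lambda_jJ)e_j=1$ and the projection theorem. The solution
fits the measurements as well as possible, but in general it is not the initial
gradient. Starting the trial system from the potential of the trial field
recovers every initial gradient that vanishes outside $\omega$. Condition
\eqref{G} can hold in any dimension, whereas for an open subregion the original
hypothesis can hold only when $n=1$. In both methods the solution depends
continuously on the data in the output norm. We make no claim of stability in
$L^2(\omega)^n$.

% -----------------------------------------

\end{document}
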